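# Fundamental Limits of Pooled-DNA Sequencing and Phasing under the Coalescent with Recombination

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how long reads must be to assemble a pool of related genomes, and how much a reference panel can shorten them. A pool of $M=o(\sqrt G)$ equally abundant haplotypes of length $G$ and an error-free panel of $n\le G$ haplotypes are drawn from the standard neutral coalescent, with fixed positive rates of mutation and recombination. The reads have length $L$ and are aligned but untagged, and the SNP loci are known.

The threshold for exact assembly is $L(L+n)\approx M^2G$. If $L(L+n)\ll M^2G$, every algorithm fails at every sequencing depth. If $L(L+n)\gg M^2G\log^2(e+n/L)$, a greedy algorithm succeeds for any fixed substitution rate below $1/2$, at a depth polynomial in $M$ and $\log G$. Without a panel, the critical read length is therefore of order $M\sqrt G$. For a fixed pool with independent SNPs, it is known to be logarithmic in $G$.

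For $M=2$, approximate phasing has a second threshold, at $L+n\approx\sqrt G$ up to polylogarithmic factors. Below it, every estimate has vanishing genome-wide correlation with the true phase. Above it, almost all sites can be phased in polynomial time, from genotypes alone if the panel is that large.

## 1 Introduction

In pooled-DNA sequencing, several closely related molecules are sequenced together and must be separated computationally. Haplotype phasing is the case of two molecules. Information linking distant variants has two sources. A read links the variants that it covers, and a reference panel links variants through linkage disequilibrium (LD).

Najafi et al. [1] extended the information theory of shotgun sequencing [2] to pools. They identified the bridging of identical regions as the obstacle to assembly. For a fixed pool, they showed that the critical read length is logarithmic in the genome length. They concluded that long reads can phase whole genomes without LD, which they regarded as useful only within haplotype blocks. Their alleles are independent across sites and individuals, and they left linked SNPs as an open direction. Other limits for haplotype assembly [3–5] and for multiple sequences [6] also omit the genealogy of the molecules.

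In population genetics, the standard model of that genealogy is the coalescent with recombination [7, 8]. The segments shared by two genomes have heavy-tailed lengths in this model [9–11]. In particular, the mean number longer than $L$ is of order $G/L^2$ [9, 10], which already suggests the scale $\sqrt G$. Phasing methods exploit such segments through mosaic models [12] and long-range phasing [13]. Coalescent calculations have also been used to predict the local accuracy of phasing and imputation [14–16]. We know of no matching achievability and impossibility results for whole genomes in this model.

This paper proves such results for the full coalescent with recombination, without a Markov approximation along the genome. Shared ancestry changes both conclusions of [1]. Reads alone must have polynomial length. In the other direction, LD alone phases almost all of a diploid genome once the panel size exceeds $\sqrt G$ by a polylogarithmic factor.

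Section 2 defines the model, and Section 3 summarizes the results. Section 4 treats exact assembly, and Section 5 treats approximate phasing. Section 6 concludes. The lemmas are proved in the appendices.

## 2 Basic Definitions and Notations

### 2.1 Population Structure

The genome is the interval $[0,G]$. There are $N=M+n$ haplotypes $H_1,\dots,H_N$, with an allele $H_i(z)\in\{0,1\}$ at each SNP locus $z$. The first $M$ form the *pool*. The other $n$ form the *panel*, which is known exactly. Haplotypes *agree on* a set if they have the same allele at every locus in it.

### 2.2 Sequencing Method

Each pool member produces reads $[u,u+L]\cap[0,G]$, where the starting points $u$ form a Poisson process of rate $\lambda$ on $[-L,G]$. As in [1], the read positions and SNP loci are known, and the origins of the reads are not. Each allele in a read is flipped independently with a known probability $\epsilon<1/2$.

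Our algorithms use the depth

$$\lambda L\ge C_\epsilon M^{\gamma}\log^2G,\qquad \gamma=1+2\log_2\frac1{1-2\epsilon},\tag{1}$$

where $C_\epsilon$ is a sufficiently large constant.

Our impossibility results allow the *ideal data*. These consist of the panel and, for every $u$, the multiset of restrictions of the pool to $[u,u+L]\cap[0,G]$. Reads of any depth and noise level can be simulated from the ideal data.

### 2.3 Assembly Problem

*Exact assembly* means recovering the multiset $\{H_1,\dots,H_M\}$. Its failure is denoted by $\mathcal E$.

For $M=2$ we also consider *approximate phasing*. The overlap of an estimate with the truth is

$$\Omega=\frac1{\theta G}\Big|\sum_z\big(H_1(z)-H_2(z)\big)\big(\hat H_1(z)-\hat H_2(z)\big)\Big|.$$

Here $\theta G$ is the expected number of heterozygous sites. Thus $\mathbb E\Omega\le1$, with equality for perfect phasing.

### 2.4 Probabilistic Modeling

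We use the ancestral recombination graph [7, 8]. Start with $N$ lines and run backward in time until one remains.

- Each pair of lines merges at rate $1$.
- Each line receives *crossovers* at rate $\rho/2$ per unit of genome length. A crossover at position $z$ splits the line into a parent for the positions below $z$ and a parent for the other positions.
- Each line receives *mutations* at rate $\theta/2$ per unit of genome length.

Crossovers and mutations are called *marks*, and we put $\kappa=(\theta+\rho)/2$. The *lineage* $(i,x)$ starts on line $i$ and follows the parent for $x$ at each crossover. A mutation at position $z$ is carried by $H_i$, meaning $H_i(z)=1$, if it lies on the lineage $(i,z)$. The SNP loci are the positions of mutations carried by some but not all of the haplotypes.

The lineages at $x$ form a tree $\mathcal T_x$, in which $i$ and $j$ meet at time $T_{ij}(x)$. We use three standard facts.

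**(F1)** The haplotypes are exchangeable, and every subsample follows the same model.

**(F2)** Each $\mathcal T_x$ is a Kingman coalescent. Given $\mathcal T_x$, all marks, and all merges involving a line outside it, occur at their original rates. In a sample of size $m$, a given external branch has mean length $2/m$ [20].

**(F3)** The graph can be generated along the genome in either direction [19]. Given the part already generated, mutations and crossovers with position in $dx$ fall on the current tree with intensities $\theta\,dx/2$ and $\rho\,dx/2$ per unit branch length.

We also use the following consequence of the construction. Suppose that the path joining $i$ and $j$ in $\mathcal T_x$ has no mark with position in an interval $I\ni x$. Then this path is the same at every point of $I$, and $H_i,H_j$ agree on $I$.

Throughout, $\theta,\rho>0$ and $\epsilon<1/2$ are fixed, and

$$G\to\infty,\qquad 2\le M=o(\sqrt G),\qquad 0\le n\le G,\qquad 1\le L\le G.\tag{2}$$

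Constants may depend on the fixed parameters. We write $\Gamma=\log^2G$. An event holds *with high probability* if its probability tends to one. It holds *with overwhelming probability* if it fails with probability $O(G^{-c})$ for every $c$.

## 3 Summary of Results

Under (2), exact assembly is governed by

$$\Lambda=\frac{M^2G}{L(L+n)}.$$

Theorem 1 shows that every algorithm fails when $\Lambda\to\infty$, and that a greedy algorithm at depth (1) achieves

$$\mathbb P\{\mathcal E\}\le C\Lambda\log^2(e+n/L)+o(1).\tag{3}$$

Hence the critical read length is

$$L^*\asymp\min\{M\sqrt G,\ M^2G/n\}.$$

This is the exact order when $n=O(M\sqrt G)$, and it is correct within a factor $\log^2G$ otherwise. In particular, a panel cannot change the order of the required read length until $n\gg M\sqrt G$.

For comparison, the critical length in [1] is asymptotic to $\theta^{-1}\log G$ for a fixed pool with the same density $\theta$ of pairwise differences.

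Theorem 2 places the threshold for approximate phasing at $L+n\approx\sqrt G$. For $M=2$, $L=G^a$ and $n=G^b$, with $a,b\in[0,1]$ and depth (1), the two theorems give the following phase diagram.

| Region | Best possible outcome |
|---|---|
| $a<1/2$ and $b<1/2$ | The overlap tends to zero. |
| $b>1/2$ and $a+b<1$ | Almost all sites are phased, but exact assembly is impossible. |
| $a>1/2$ or $a+b>1$ | Assembly is exact. |

## 4 Assembly Analysis: Exact Reconstruction

**Theorem 1 (Threshold for Exact Assembly).** *Assume the model of Section 2 and (2).*

*(a) If $\Lambda\to\infty$, then $\mathbb P\{\mathcal E\}\to1$ for every algorithm, even with the ideal data.*

*(b) At depth (1), a polynomial-time algorithm achieves (3).*

The proof uses four lemmas, which are proved in Appendix A.

### 4.1 Identical Regions and Mosaics

**Lemma 1.** *Let $I\subset[0,G]$ be a fixed set of measure $|I|>0$.*

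*(a) Any $k+1$ given haplotypes agree on $I$ with probability at most $k!/(\theta|I|)^k$.*

*(b) Let $\mathcal A$ be an event of probability $p$, determined by the agreements among $H_1$ and the panel on finitely many fixed intervals. Then*

$$\mathbb P\{\mathcal A,\ H_1\text{ and }H_2\text{ agree on }I\}\le\frac{2}{\theta|I|}\,p\log\frac ep.$$

*(c) If $|I|\ge1$, the number $D_I$ of differences between $H_1$ and $H_2$ in $I$ satisfies $\mathbb E\,e^{cD_I/|I|}\le2$, for a constant $c>0$.*

Fix a haplotype $h$ and a nonempty set $S$ of other haplotypes. At each position, the *nearest path* joins $h$ to the member of $S$ that it meets first, with ties broken by index. A position $z$ is a *break* if a mark at $z$ lies on the nearest path just to the left of $z$, or on the nearest path just to its right. A *private site* is a mutation carried by $h$ and by no member of $S$.

**Lemma 2.**

*(a) On an interval without breaks, $h$ agrees with a single member of $S$.*

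*(b) The expected number of breaks is at most $8\kappa G/(|S|+1)$.*

*(c) The probability that a fixed interval has more than $2k$ breaks and no private site is at most $2(1-\theta/(4\kappa))^k$.*

Next, take $B$ consecutive blocks of length $\ell$, and put $\tau=1/\ell$. Let $I$ be a block with midpoint $x$. Define $\mathcal R(i,j,I)$ as the event that $T_{ij}(x)\in[\tau,2\tau]$ and the path from $i$ to $j$ in $\mathcal T_x$ has no mark with position in $I$. On this event, $H_i$ and $H_j$ agree on $I$. For $\ell\ge1$,

$$\mathbb P\{\mathcal R(i,j,I)\}=\int_\tau^{2\tau}e^{-(1+2\kappa\ell)t}\,dt\asymp\tau.\tag{4}$$

Let $Z$ count these events over all blocks and all $i<j\le M$. Then $\mathbb EZ\asymp M^2B/\ell$.

**Lemma 3.** *If $\ell$, $B$ and $M^2B/\ell$ all tend to infinity, then $Z/\mathbb EZ\to1$ in mean square.*

### 4.2 Proof of Necessity

We find many mutations whose carrier is a fair choice between two individuals, even when the genealogy is revealed.

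**Reduction.** Let $L^*$ solve $L^*(L^*+n)=M^2G$. By (2), $M^2/2\le L^*\le M\sqrt G=o(G)$. The assumption $\Lambda\to\infty$ means $L=o(L^*)$, so $L^*\to\infty$ and $M=o(L^*)$. Longer reads give more informative ideal data. We may therefore increase $L$ so that $M=o(L)$, while keeping $L=o(L^*)$.

Use $B=\lfloor G/\ell\rfloor$ blocks of length $\ell=3L$, and let $I^\circ$ denote the middle third of $I$. Lemma 3 applies. Put

$$\delta=\Lambda^{-1/2},\qquad \sigma=\delta/(N+\ell).$$

**Young mutations.** For $i\le M$, let $E_i$ be the set of positions $x$ at which the lineage $(i,x)$ meets no other lineage at $x$ by time $\sigma$. A mutation on such a lineage, with position $x\in E_i$ and age at most $\sigma$, is called *young*. It is carried by $H_i$ alone.

Let $\mathcal F$ record the graph and all other mutations. Given $\mathcal F$, the young mutations form independent Poisson processes of rate $\theta\sigma/2$ on the sets $E_i$.

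Call $(i,j,I)$ a *trap* if $H_i$ and $H_j$ agree on $I$ after the young mutations are removed, and $|I^\circ\cap E_i\cap E_j|\ge L/2$. The traps are determined by $\mathcal F$. Two triples are *disjoint* unless they share both their block and an individual.

**There are many disjoint traps.** For $x\in I$, the event $\mathcal R(i,j,I)$ implies $T_{ij}(x)\in[\tau,2\tau]$. Since $\sigma<\tau$, the Markov property at time $\sigma$ gives

$$\mathbb P\{\mathcal R(i,j,I),\ x\notin E_i\}\le N\sigma\tau\le\delta\tau.$$

Integrate over $I^\circ$ and apply Markov's inequality. The expected number of triples counted by $Z$ that are not traps is then $O(\delta\,\mathbb EZ)$.

Two counted triples that are not disjoint require two merges among three lineages by time $2\tau$. The expected number of such pairs is $O(BM^3\tau^2)=o(\mathbb EZ)$.

By Lemma 3, with high probability there are at least $\mathbb EZ/2$ pairwise disjoint traps. Choose a largest disjoint family by a rule that depends only on $\mathcal F$.

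**Active traps.** A chosen trap is *active* if $i$ and $j$ together have exactly one young mutation in $I$, and it lies in $I^\circ\cap E_i\cap E_j$. Given $\mathcal F$, the chosen traps are active independently, each with probability at least

$$\tfrac12\theta\sigma L\,e^{-\theta\sigma\ell}\ge c\,\sigma L.$$

Since $\sigma L\,\mathbb EZ\asymp\delta\Lambda\to\infty$, the number $Y$ of active traps tends to infinity in probability.

Now reveal everything except the carriers of these $Y$ mutations. The carriers are independent fair choices between the two members of each trap.

The ideal data do not depend on these choices. Indeed, a window of length $L$ that contains one of the mutations lies within its block. In that window, changing the carrier only exchanges the restrictions of $H_i$ and $H_j$.

By Lemma 1(a), with probability $1-O(M^2/G)$ the pool members are pairwise distinct outside the middle thirds. This event is determined by the revealed information. When it holds, the $2^Y$ choices give distinct multisets. The probability of success is therefore at most $\mathbb E\,2^{-Y}+O(M^2/G)\to0$. ∎

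### 4.3 Proof of Sufficiency: The Greedy Algorithm

**Lemma 4.** *Fix at most $4G$ intervals of length at most $2L/3$. At depth (1), the multisets of restrictions of the pool to all these intervals can be computed in polynomial time, correctly with high probability.*

Divide the genome into $B=\lceil3G/L\rceil$ equal blocks $I_1,\dots,I_B$. Their length $\ell$ lies in $[L/4,L/3]$. Apply Lemma 4 to the intervals $I_{b-1}\cup I_b$.

The algorithm consults the panel only when the reads are ambiguous. Its voting rule is the halving algorithm [17] with restarts.

**Algorithm 1.** Start $M$ contigs from the pool's restrictions to $I_1$. Give each contig its own candidate set $V$, initially the whole panel. For $b=2,\dots,B$, treat each contig as follows.

1. Remove from $V$ the members that differ from the contig on $I_{b-1}$. If $V$ becomes empty, refill it with the whole panel.
2. Find the pool strings on $I_{b-1}\cup I_b$ that agree with the contig on $I_{b-1}$. If they have exactly one distinct continuation, append it.
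3. Otherwise, append the most frequent restriction to $I_b$ among the members of $V$, breaking ties by index. If $n=0$, declare failure.

Suppose that $V$ is updated along the true haplotype $H_i$. Let $\mathcal A_{i,b}$ be the event that its vote on $I_b$ is wrong, whether or not that vote is used. For $n=0$, this event is taken to be certain. Put $p_b=\mathbb P\{\mathcal A_{i,b}\}$ and $\bar p=B^{-1}\sum_bp_b$.

If denoising succeeds, a first error at contig $i$ and block $b$ requires two things: $\mathcal A_{i,b}$ occurs, and $H_i$ agrees with another pool member on $I_{b-1}$. Lemma 1(b) and concavity give

$$\mathbb P\{\mathcal E\}\le\frac{2M^2B}{\theta\ell}\,\bar p\log\frac e{\bar p}+o(1).\tag{5}$$

Put $\nu=n/L$. If $\nu<1$, the bound $\bar p\le1$ proves (3). Assume now that $\nu\ge1$.

The refills divide the blocks into *rounds*. By Lemma 2(a), every completed round contains a break of $H_i$ relative to the panel. By Lemma 2(b) and $n\le G$, the expected number of rounds is $O(G/n)=O(B/\nu)$.

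Let $N_b$ be the number of panel members that agree with $H_i$ on $I_b$. A round starting at $b$ has $N_b$ candidates after its first block, and each further wrong vote removes at least half of them. The number of wrong votes in that round is thus at most

$$2+\log_2\max\{N_b,1\}\le2+\log_2\nu^2+N_b/\nu^2.$$

Lemma 1(a) gives $\mathbb EN_b\le n/(\theta\ell)=O(\nu)$. Sum the first two terms over the rounds, and bound the last by its sum over all blocks. This yields

$$\bar p\le C\,\frac{\log(e+\nu)}{\nu}.$$

The function $p\log(e/p)$ is increasing on $[0,1]$, so substitution in (5) proves (3). ∎

## 5 Assembly Analysis: Approximate Phasing

In this section $M=2$, and the two pool members are called the *targets*. Their *genotype* is $H_1+H_2$.

**Theorem 2 (Threshold for Genome-Wide Phase).** *Assume the model of Section 2 and (2), with $M=2$.*

*(a) If $L+n\le\sqrt G/\log^8G$, then $\mathbb E\Omega\to0$ for every algorithm, even with the ideal data.*

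*(b) If $L+n\ge\sqrt G\log^{26}G$, then a polynomial-time algorithm at depth (1) achieves $\mathbb E\Omega\to1$. If $n\ge\frac12\sqrt G\log^{26}G$, it needs only the genotype and the panel.*

The logarithmic exponents have not been optimized.

### 5.1 Proof of Necessity

In the full coalescent, distant positions remain dependent after conditioning on the trees between them. The phase across an identical region could therefore, in principle, be inferred from the panel or from distant data. The next lemma, proved in Appendix B, rules this out by an exact symmetry.

**Lemma 5.** *Let $n\le\sqrt G/\log^8G$. Let $I$ be a block of length $\ell=\sqrt G/\log G$, with midpoint $x$. There is an event $\mathcal R'(I)\subset\mathcal R(1,2,I)$ with the following properties.*

- *Uniformly in $I$, $\mathbb P\{\mathcal R'(I)\}=(1-o(1))\,\mathbb P\{\mathcal R(1,2,I)\}$.*
- *Given $\mathcal R'(I)$, the joint law of all $N$ haplotypes is unchanged when $H_1$ and $H_2$ exchange their parts to the right of $x$.*

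Fix an integer $K$ and divide the genome into $K$ equal parts. Let $U_a$ be the contribution of part $a$ to the sum defining $\Omega$. By Lemma 1(c), $\|U_a\|_4\le CG/K$.

Suppose $b\ge a+2$, and fill part $a+1$ with blocks of length $\ell=\sqrt G/\log G$. Lemma 3 applies, because $B/\ell\asymp\log^2G/K$.

Let $Z'$ count the blocks for which $\mathcal R'(I)$ holds. Then $0\le Z'\le Z$ and $\mathbb E(Z-Z')=o(\mathbb EZ)$. Hence $Z'/\mathbb EZ\to1$ in probability. The convergence also holds in mean square, since $(Z/\mathbb EZ)^2$ is uniformly integrable.

On $\mathcal R'(I)$, the targets agree on $I\supset[x-L,x+L]$. The exchange in Lemma 5 therefore preserves the ideal data, and hence the estimate. It preserves $U_a$ and reverses the sign of $U_b$. Summing over the blocks gives $\mathbb E[U_aU_bZ']=0$, and so

$$|\mathbb E\,U_aU_b|\le\|U_aU_b\|_2\,\big\|1-Z'/\mathbb EZ\big\|_2=o(G^2).$$

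There are at most $3K$ pairs with $|a-b|\le1$, and each contributes $O(G^2/K^2)$. Thus $\limsup\mathbb E\Omega^2\le C/K$. Letting $K\to\infty$ completes the proof. ∎

### 5.2 Proof of Sufficiency: Multiscale Phasing

If $L\ge\frac12\sqrt G\log^{26}G$, discard the panel and apply Theorem 1(b). Otherwise, keep exactly $n=\lceil\frac12\sqrt G\log^{26}G\rceil$ panel members. Lemma 4 supplies the genotype.

As in long-range phasing [13], call a panel member *compatible* on an interval if it has the targets' allele at every homozygous locus there. We use compatible segments at the largest scale available at each position.

Dyadic intervals are obtained by repeatedly halving $[0,G]$. For a dyadic interval $Q$, let $3Q$ be its union with its neighbors of the same length. An interval is *standard* if it equals $Q$ or $3Q$ for some dyadic $Q$ with $|Q|\ge1$. There are $O(G)$ standard intervals.

The next lemma, proved in Appendix B, says that a haplotype segment has few extensions to a longer interval.

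**Lemma 6.** *Let $N\le G$. With overwhelming probability, the following hold for all standard intervals $J\subset W$.*

*(a) The $N$ haplotypes have at most $\Gamma^3|W|$ distinct restrictions to $W$.*

*(b) Any set of haplotypes that agree on $J$ has at most $\Gamma^5|W|/|J|$ distinct restrictions to $W$.*

Let $q$ be the power of two in $[\Gamma^3,2\Gamma^3)$. The *cells* of $Q$ are the dyadic intervals of length $|Q|/q$ within $3Q$. Call $Q$ *covered* if some panel member is compatible on $3Q$.

**Algorithm 2.**

1. Find the maximal covered dyadic intervals $Q$ of length at least $2q$. For each, choose a panel member $h_Q$ that is compatible on $3Q$.
2. For adjacent intervals with $|Q|\le|Q'|$, compare $h_Q$ and $h_{Q'}$ on the $q$ cells of $Q$ that lie inside $Q$. Assign them to the same target if they agree on most of these cells, and to different targets otherwise.
3. At each heterozygous site in $Q$, give the allele of $h_Q$ to its assigned target and the other allele to the other target.

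**Confusable pairs.** Let $Q$ be dyadic with $q\le|Q|<G$, and let $P$ be its parent. Put $W=3P$, so that $3Q\subset W$ and $|W|\le6|Q|$. A haplotype is *rare* on $W$ if at most one other haplotype agrees with it there.

An ordered pair $(i,j)$ of distinct haplotypes is *confusable at $Q$* if both are rare on $W$ and one of the following holds:

- $|Q|<2q$;
- some haplotype agrees with $i$ on a cell $J$ of $Q$, and with $j$ on a cell $J'$ of $Q$. The two cells may coincide.

We count these pairs on the event of Lemma 6. There are at most $12\Gamma^3|Q|$ rare haplotypes. For $|Q|<2q$, this gives $O(\Gamma^6q|Q|)$ pairs.

For larger $Q$, first choose a rare haplotype $i$, and then the two cells, in at most $9q^2$ ways. By Lemma 6(b), the linking haplotype has at most $6q\Gamma^5$ possible restrictions to $W$. By the same bound, each of these agrees on $J'$ with at most $12q\Gamma^5$ rare haplotypes. In both cases there are $O(\Gamma^{25}|Q|)$ confusable pairs.

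The sum over all $Q$ is $O(G\log^{51}G)$. The event of Lemma 6 is invariant under relabeling, so exchangeability gives

$$\mathbb P\{(1,2)\text{ is confusable at some }Q\}\le\frac{CG\log^{51}G}{N(N-1)}+o(1)=o(1).$$

**Three further events.** With high probability, the following also hold.

First, a panel member that is compatible on a standard interval has at most $2\Gamma$ breaks there, relative to the targets. This follows from Lemma 2(c), because compatibility excludes private sites.

Second, $[0,G]$ is not covered. Otherwise, by the first event and Lemma 2(a), some panel member would agree with a target on a dyadic interval of length $G/q$. By Lemma 1(a), this has probability at most $2nq^2/(\theta G)=o(1)$.

Third, each dyadic interval with length in $[1,2)$ has at most $\Gamma$ heterozygous sites, by Lemma 1(c).

Assume these events, and assume that $(1,2)$ is nowhere confusable.

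**Each chosen segment follows one target.** If the parent of $Q$ is not covered, then no panel member agrees with either target on $W$. Both targets are then rare on $W$. Consequently, every $Q$ with $q\le|Q|<2q$ has a covered parent, and the intervals of Step 1 partition the genome.

Each of these intervals has an uncovered parent. Since $(1,2)$ is not confusable, $h_Q$ cannot agree with $H_1$ on a cell and also with $H_2$ on a cell. By Lemma 2(a), there is thus a target $\pi(Q)$ with two properties:

- $h_Q$ agrees with $\pi(Q)$ on all but at most $2\Gamma$ cells of $Q$;
- $h_Q$ agrees with the other target on no cell of $Q$.

**Adjacent segments are joined correctly.** Let $Q,Q'$ be adjacent, with $|Q|\le|Q'|$. If $|Q|\le|Q'|/4$, the parent $P$ of $Q$ would satisfy $3P\subset3Q'$. It would then be covered, contradicting maximality. Hence $|Q'|\le2|Q|$. Also, $Q\subset3Q'$.

It follows that on all but $6\Gamma$ of the $q$ cells inside $Q$, both $h_Q=\pi(Q)$ and $h_{Q'}=\pi(Q')$ hold. On each such cell, $h_Q$ and $h_{Q'}$ agree exactly when $\pi(Q)=\pi(Q')$. Since $q>12\Gamma$, every decision in Step 2 is correct.

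Up to one global exchange of the targets, errors are confined to cells of total length at most $2\Gamma G/q$. These contain at most $2\Gamma^2G/q=o(G)$ heterozygous sites. The total number of heterozygous sites has mean $\theta G$ and, by Lemma 1(c), second moment $O(G^2)$. The excluded events therefore cost $o(1)$ in expected overlap, and $\mathbb E\Omega\to1$. ∎

## 6 Conclusions

In the neutral coalescent with recombination, and in the range (2), exact assembly is governed by $L(L+n)/(M^2G)$. Approximate diploid phasing is governed by $(L+n)^2/G$. Both statements hold up to the logarithmic factors in Theorems 1 and 2. The two thresholds differ because of recent mutations that are absent from the panel.

Several questions remain. We have not closed the logarithmic gaps or optimized the depth (1), and Theorem 2 is limited to two haplotypes. The model also assumes a constant population size and uniform rates. Numerical predictions for a particular species would have to account for its demographic history.

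## Appendix A: Proof of Lemmas in Theorem 1

**Proof of Lemma 1.** (a) Let $\mathcal L(x)$ be the total length of the subtree spanned by the $k+1$ haplotypes at $x$. Given the graph, they agree on $I$ with probability $\exp(-\frac\theta2\int_I\mathcal L)$.

The variable $\mathcal L(x)/2$ is a sum of independent exponentials with rates $1,\dots,k$. Jensen's inequality over $x\in I$ therefore bounds the unconditional probability by

$$\mathbb E\,e^{-\theta|I|\mathcal L(x)/2}=\prod_{j=1}^k\frac j{j+\theta|I|}.$$

(b) By (F1), the agreement indicators extend to an infinite pool. By de Finetti's theorem, the fraction of additional members that agree with $H_1$ on $I$ has a limit $f$. The probability to be bounded is $\mathbb E[f\mathbf 1_{\mathcal A}]$.

Part (a) gives $\mathbb Ef^k\le k!/(\theta|I|)^k$, so $\mathbb Ee^{\theta|I|f/2}\le2$. Jensen's inequality, conditional on $\mathcal A$, now gives $\mathbb E[f\mid\mathcal A]\le\frac2{\theta|I|}\log\frac2p$.

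(c) Given the graph, $D_I$ is Poisson with mean $\theta\int_IT_{12}$. Jensen's inequality gives

$$\mathbb Ee^{sD_I}\le\big(1-\theta|I|(e^s-1)\big)^{-1}$$

whenever the right side is positive. Take $s=c/|I|$ with $c$ small. ∎

**Proof of Lemma 2.** (a) The tree changes at finitely many positions. If $z$ is not a break, the nearest paths on its two sides both persist across $z$. Each is minimal on its own side, so they coincide. An interval without breaks thus has a single nearest path, which carries no mutation with position in that interval.

(b) Let $e(x)$ be the time at which $h$ first meets $S$. The nearest path has length $2e(x)$, and $\mathbb Ee(x)=2/(|S|+1)$. Apply (F3) in each direction. Each direction contributes $4\kappa G/(|S|+1)$ expected marks.

(c) Scan the interval from the left. Marks hit the nearest path with intensity $2\kappa e(x)$. Mutations on the half of this path that belongs to $h$ have intensity $\theta e(x)/2$, and each is a private site.

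Each successive mark is therefore such a mutation with conditional probability $\theta/(4\kappa)$. The same holds when scanning from the right. If there are more than $2k$ breaks, one of the two scans has more than $k$ marks, and the bound follows. ∎

**Proof of Lemma 3.** Consider two distinct triples, and follow their lineages at the two block midpoints. These occupy at most four lines. The probability of at least $k$ merges among them by time $2\tau$ is thus at most $(12\tau)^k$.

If the triples have the same block, two merges are needed, and their joint probability is $O(\tau^2)$.

Suppose now that the midpoints are $m\ell$ apart, with $m\ge1$. Until a pair coalesces, it does so at rate $1$, and it receives a forbidden mark at rate $2\kappa\ell$. No mark is forbidden for both pairs, since their blocks are disjoint. Hence the probability that both events occur through different merges is at most

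$$\Big(\int_\tau^{2\tau}e^{-2\kappa\ell t}\,dt\Big)^2\le e^{4\tau}\,\mathbb P\{\mathcal R(i,j,I)\}^2.$$

It remains to treat a single merge, at a time $t\in[\tau,2\tau]$, that serves both pairs. Just before it, there must be two lines, each carrying one lineage from each pair. We bound the probability of this configuration at a fixed time $t$.

Histories with at least two earlier merges contribute $O(\tau^2)$. In every other history, the two lineages of some individual have stayed together since time zero. This has probability at most $2e^{-\rho m/2}$. If the pairs are different, an earlier merge is also needed, which adds a factor $O(\tau)$.

Integrating over $t$, the probability of a common merge is $O(\tau^3+\tau e^{-\rho m/2})$ for equal pairs, and $O(\tau^3+\tau^2e^{-\rho m/2})$ for different pairs. Summing all cases and using (4), we obtain

$$\operatorname{Var}Z\le C\,\mathbb EZ+C(\tau+1/B)(\mathbb EZ)^2.\qquad∎$$

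**Proof of Lemma 4.** We use the partial identification idea of Wigderson and Yehudayoff [18]. Write the alleles as $\pm1$, and put $r=\lfloor\log_2 2M\rfloor$. For a set $S$ of at most $r$ loci in one interval, define the integer

$$m_S=\sum_{i\le M}\prod_{z\in S}H_i(z).$$

For a read that covers the interval, the product of its alleles over $S$ has mean $(1-2\epsilon)^{|S|}m_S/M$.

With high probability, every interval is covered by at least $R=M\lambda L/6$ reads. By Hoeffding's inequality, rescaling and rounding the empirical mean recovers $m_S$, except with probability

$$2\exp\Big(-\frac{R(1-2\epsilon)^{2r}}{8M^2}\Big).$$

The expected number of loci is $\theta G\sum_{j<N}1/j$, so there are at most $G^2$ loci with high probability. There are then $\exp(O(\log^2G))$ sets to consider. Under (1), a union bound shows that all the $m_S$ are recovered.

Now reconstruct the multiset one locus at a time. Among at most $M$ distinct prefixes, one can be singled out by a pattern on at most $\log_2M$ coordinates. To find it, repeatedly choose a coordinate on which the remaining prefixes differ and fix it to its less frequent value. Remove the resulting prefix and repeat. This orders the prefixes so that the pattern of each is matched by no later one.

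Consider the number of pool members that match a given pattern and have $+1$ at the next locus. It is a linear combination of at most $2M$ of the $m_S$. These numbers form a triangular system, with unit diagonal, for the counts of $+1$ continuations of the prefixes. Solving it extends the multiset by one locus. ∎

## Appendix B: Proof of Lemmas in Theorem 2

**Proof of Lemma 5.** Let $t=T_{12}(x)$. Let $\alpha$ and $\beta$ be the lineages $(1,x)$ and $(2,x)$ during $[0,t]$.

Work on the event that $\mathcal R(1,2,I)$ holds and that neither lineage meets another lineage at $x$ before $t$. The second requirement removes probability $O(N\tau^2)=o(\tau)$.

*The symmetry.* Call a mark on $\alpha$ or $\beta$, with time $s$ and position $x+d$, a *key mark* if $d>0$ and $sd\le\Gamma$. Let $\Phi$ move every key mark from its lineage to the other one. A crossover takes with it the parent line that does not inherit $x$.

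Given $\mathcal T_x$, the choice of $\alpha$ or $\beta$ for each mark is an independent fair coin. These coins affect no transition rate. Thus $\Phi$ is a measure-preserving involution of our event.

Let $\mathcal R'(I)$ be the set of outcomes on which $\Phi$ changes the haplotypes exactly by the exchange in the lemma. Both maps are involutions, so this set is invariant under $\Phi$. This proves the stated symmetry. It remains to show that $\mathcal R'(I)$ has conditional probability $1-o(1)$.

*Two sufficient conditions.* Let $\mathcal S$ consist of $0$ and the times of the key marks. Consider the following conditions, for all $0<d\le G-x$.

(i) In every time interval of length $\Gamma/d$ within $[0,t]$, both $\alpha$ and $\beta$ have a crossover with position in $(x,x+d]$.

(ii) No lineage at position $x+d$ enters $\alpha$ or $\beta$ by a merge at a time $s<t$ with $\operatorname{dist}(s,\mathcal S)\le\Gamma/d$.

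Assume both. Positions up to $x$ are unaffected by $\Phi$, so fix $z=x+d>x$. While a lineage at $z$ is on $\alpha$ or $\beta$, it is affected only by marks with position in $(x,z]$. By (i), each such stay lasts at most $\Gamma/d$.

If a stay begins with a merge, then by (ii) it meets no key mark, and $\Phi$ leaves it unchanged. The only other stays are the initial ones of $(1,z)$ and $(2,z)$. They end by time $\Gamma/d$, and every relevant mark until then is a key mark.

Hence $\Phi$ exchanges these two initial stays, together with their mutations and exits, and preserves every later part of every route. The targets are exchanged at $z$, and the panel is unchanged. So (i) and (ii) imply $\mathcal R'(I)$.

*Probability of (i).* It suffices to check powers of two $d$, and a grid of time intervals of length $\Gamma/(4d)$ within $[0,t]$. There are polynomially many such checks. In each, $d\ge\Gamma/(4t)\ge\ell$, so the conditioning on $\mathcal R(1,2,I)$ removes at most half of $(x,x+d]$. Each check therefore fails with probability at most $e^{-\rho\Gamma/16}$.

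*Probability of (ii).* Condition also on $\mathcal T_x$ and the key marks. Put

$$D(s)=\min\{G,\ \Gamma/\operatorname{dist}(s,\mathcal S)\}.$$

Fix $s\le2\tau$. Each haplotype's copy of $(x,x+D(s)]$ starts as one piece. It gains a piece only when a crossover hits its lineage at the position of that crossover. Key marks add at most $|\mathcal S|-1$ pieces, and the other marks add at most $\rho\tau D(s)$ in expectation.

So the expected number of lines carrying positions of this interval at time $s$ is at most $N(|\mathcal S|+\rho\tau D(s))$. Each of them enters $\alpha$ or $\beta$ at rate at most $2$.

Put

$$J_0=\int_0^{2\tau}\min\{G,\Gamma/u\}\,du=O(\Gamma\log G).$$

Then $\mathbb E|\mathcal S|\le1+2\kappa J_0$ and $\int_0^{2\tau}D(s)\,ds\le2|\mathcal S|J_0$. Condition (ii) therefore fails with conditional probability at most

$$\mathbb E\int_0^{2\tau}2N\big(|\mathcal S|+\rho\tau D(s)\big)\,ds=O(N\tau\log^6G)=O(1/\log G).\qquad∎$$

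**Proof of Lemma 6.** By a union bound, it suffices to treat one pair $J\subset W$. Fix $x\in J$, and let $A(s)$ be the number of lineages of $\mathcal T_x$ at time $s$.

The time needed to reach $a$ lineages is a sum of independent exponentials with rates $\binom j2$, $j>a$. A Chernoff bound with parameter $a/2$ gives

$$\mathbb P\{A(s)>a\}\le e^{2-as/2}.$$

Hence $A(s)\le\lceil\Gamma/s\rceil$ with overwhelming probability, for each fixed $s$.

If a subtree of $\mathcal T_x$ has $m$ marks with position in $W$, its leaves have at most $m+1$ distinct restrictions to $W$. We use this observation in both parts.

(a) Sum the bound on $A(s)$ over dyadic times from about $1/G$ to $2\Gamma$. The total length of $\mathcal T_x$ is then $O(\Gamma\log G)\le\Gamma^2$. The number of its marks in $W$ is Poisson with mean at most $\kappa\Gamma^2|W|$, and a Poisson tail bound proves the claim.

(b) Put $t_0=4\Gamma/|J|$. A *clade* is a component of $\mathcal T_x$ cut at time $t_0$.

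We first bound the length of every clade. A given set of $k$ lineages merges into one within time $t_0$ with probability at most

$$\frac{t_0^{k-1}}{(k-1)!}\prod_{j=2}^k\binom j2=k!\,(t_0/2)^{k-1}.$$

Let $s<t_0$ and condition on $A(s)=a$. The expected number of $k$-subsets of these lineages that lie in one clade is at most $a(1+at_0)^k$. A clade containing $m\ge k$ of the lineages supplies at least $(m/k)^k$ such subsets.

Take $k=\lceil\Gamma\rceil$. By Markov's inequality, every clade contains fewer than $ek(1+at_0)$ of the lineages, except with probability $Ne^{-k}$. With the bound on $A(s)$, this number is $O(\Gamma^2t_0/s)$.

Apply this at $s=t_0/2,t_0/4,\dots$, down to about $t_0/G$. Earlier times contribute length $O(Nt_0/G)=O(t_0)$. With overwhelming probability, every clade thus has total length

$$O(\Gamma^2t_0\log G)\le\Gamma^3t_0.$$

The number of its marks in $W$ is Poisson with mean at most $4\kappa\Gamma^4|W|/|J|$.

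Call $x$ *regular* if every clade at $x$ has at most $\frac12\Gamma^5|W|/|J|$ distinct restrictions to $W$. We have shown that each $x$ is regular with overwhelming probability, uniformly in $x$. By Fubini's theorem and Markov's inequality, the irregular points of $J$ have measure less than $|J|/2$, with overwhelming probability.

Given the graph, a pair $i,j$ agrees on $J$ with probability $\exp(-\theta\int_JT_{ij})$. So, with overwhelming probability, every pair that agrees on $J$ has $\int_JT_{ij}\le\Gamma$. Such a pair lies in different clades on at most a quarter of $J$.

Finally, take $m$ haplotypes that agree on $J$ and are pairwise distinct on $W$. By averaging, on at least half of $J$ the clade of the first contains at least $m/2$ of them. One of these positions is regular, so $m\le\Gamma^5|W|/|J|$. ∎
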